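# Exact Minibatch Gradients Can Be Differentially Private on Every Dataset, but Not in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with secure aggregation (SA), the server sees a sum of randomly sampled gradients. Zhang, Psounis and Avestimehr asked when this sum satisfies differential privacy (DP) without added noise. They found that ordinary minibatch sampling fails, and obtained guarantees for Gaussian weights under assumptions on the data. We show that neither Gaussian weights nor assumptions on the data are needed, because it suffices to leave some records out.

From a minibatch sampled at rate $q$, one can drop $O(m\log^2(1/\delta))$ records in expectation so that the exact sum of the remaining gradients is $(O(q),\delta)$-DP on every dataset. Here $m$ is the bit length of the aggregate, or even just its entropy. The bound is optimal in the worst case up to logarithmic factors. Private convex training with exact minibatch sums therefore becomes possible when the number of records passes $\tilde\Theta(d/\epsilon)$, where $d$ is the model size.

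Our mechanism is inefficient, and we show that this is unavoidable. Under the Learning with Errors assumption, a private polynomial-time mechanism must drop essentially the whole minibatch, for any polynomial number of records.

## 1 Introduction

Federated learning trains a shared model on data that stays with its owners. Secure aggregation [2] hides the individual updates and gives the server only their sum. That sum can still reveal a record, so DP systems add noise to it [6]. Yet the sum is already random, since it is computed on a random minibatch. This randomness can bound the leakage on average [3], and it is natural to ask whether it can do so in the worst case.

Zhang, Psounis and Avestimehr [1] studied this question. They showed that a record is exposed if its gradient leaves the span of the other gradients. They also observed that ordinary minibatch sampling is not private, because its sum takes only finitely many values and a new gradient can produce a different one. Their noise-free guarantees therefore replace the minibatch by a Gaussian combination of all gradients. These guarantees apply only to datasets whose gradient covariance satisfies a lower bound.

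This leaves open whether an actual minibatch sum can ever be released with a guarantee for all datasets. We allow the mechanism to omit records from the minibatch and to do nothing else. We ask three questions:

1. *Can omitting records make the exact sum private on every dataset?*
2. *How many records must be omitted?*
3. *Can they be chosen efficiently?*

**Contributions.** We answer all three, the second up to logarithmic factors and the third under a standard cryptographic assumption.

Our main result is Theorem 3. Let $Y$ be the sum of an ordinary minibatch sampled at rate $q\le 1/4$, and let $H(Y)$ be its entropy. We construct a mechanism that drops at most
$$96\,\lceil\ln(1/\delta)\rceil^2\,H(Y)$$
records in expectation and whose exact sum is $(14q,\delta)$-DP. For fixed-point gradients in $d$ dimensions this is $\tilde O(d)$ records, however large the minibatch is. (The tilde hides logarithmic factors.) To our knowledge, earlier mechanisms of this kind [7, 8, 9] keep only values that occur many times, which can require a number of records exponential in $d$.

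Theorem 1 shows that $\tilde\Omega(d)$ records must be dropped in the worst case. Theorem 2 shows that, under the Learning with Errors (LWE) assumption, no polynomial-time mechanism can achieve a nontrivial guarantee. This holds even for one-bit gradient coordinates, and even if polynomially bounded integer weights are allowed. Thus, once records sufficiently outnumber parameters, the need to perturb a minibatch sum is computational.

We also obtain a convergence guarantee for private training without noise, and a mechanism that finds a private point in the convex hull of $\tilde O(d/\epsilon)$ grid points.

## 2 Preliminaries

### 2.1 Federated learning

There are $N$ users with $D$ records each, so there are $n=ND$ records in total. The goal is to minimize $L(\theta)=\frac1n\sum_{i=1}^n \ell_i(\theta)$ over $\theta\in\Theta\subseteq\mathbb R^d$. In a given round, $g_i$ denotes the encoded gradient of record $i$ at the current model. We call $g=(g_1,\dots,g_n)$ the dataset of that round.

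An *ordinary minibatch at rate $q$* is a set $S\subseteq[n]$ that contains each index independently with probability $q$. FedSGD updates the model using
$$Y=\sum_{i\in S}g_i .$$

### 2.2 Secure aggregation guarantees

SA reveals the sum of the users' messages and nothing else. It operates on integers modulo a large number, so gradients are encoded in fixed point. We take the modulus large enough to avoid wraparound.

### 2.3 Differential privacy

Two datasets are neighbors if they differ in one record.

**Definition 1 (DP [5]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighbors $g,g'$ and all events $E$,
$$\Pr[\mathcal M(g)\in E]\le e^\epsilon\Pr[\mathcal M(g')\in E]+\delta .$$

Suppose that $g$ and $g'$ differ in at most $R$ records and that $E$ is impossible under $g'$. Applying the definition $R$ times gives
$$\Pr[\mathcal M(g)\in E]\le \delta\,\frac{e^{R\epsilon}-1}{e^\epsilon-1}\le \frac{\delta e^{R\epsilon}}{\epsilon}. \tag{1}$$

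**Lemma 1 (Advanced composition [5, Theorem 3.20]).** For every $\delta'>0$, the adaptive composition of $T$ mechanisms that are each $(\epsilon_0,\delta_0)$-DP is $(\epsilon,\,T\delta_0+\delta')$-DP, where
$$\epsilon=\epsilon_0\sqrt{2T\ln(1/\delta')}+T\epsilon_0(e^{\epsilon_0}-1).$$

### 2.4 Threat model

**Server.** The server is honest but curious. It sees the exact aggregate in every round and may know all records but one. It does not see which records were selected.

**Users.** The users are honest. We allow them to select the minibatch jointly, through an ideal functionality that outputs only the resulting sum. This requires a trusted party or general secure computation, which is more than SA provides. Section 5.3 treats the case in which each user selects alone.

**Privacy goal.** We require record-level DP for all pairs of neighboring datasets.

## 3 Problem Statement

### 3.1 Motivation

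We study the most literal form of privacy without noise addition.

**Definition 2 (Selection mechanism).** A selection mechanism draws a random set $S^*\subseteq[n]$, whose law may depend on $g$, and releases
$$Y^*=\sum_{i\in S^*}g_i .$$
It *drops at most $K$ records* on $g$, at rate $q$, if $S^*$ can be coupled with an ordinary minibatch $S$ so that $S^*\subseteq S$ and $\mathbb E|S\setminus S^*|\le K$.

Such a mechanism satisfies
$$\mathbb E\|Y^*-Y\|\le K\max_i\|g_i\| \tag{2}$$
in every norm at once. Its output also inherits every property of the gradients that is preserved under addition. Examples are integrality, nonnegativity, positive semidefiniteness and membership in a subspace. The mechanism need not know these properties.

### 3.2 Negative result for DP

For minibatch sums, the span condition of [1] is far from sufficient. Suppose that every gradient but one has an even first coordinate. The gradients may span $\mathbb R^d$ and have a well-conditioned covariance. Still, the parity of $Y$ reveals whether the exceptional record was sampled, which forces $\delta\ge q$.

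One could discard the odd gradients unless there are at least $k$ of them. The output then reveals whether there are $k-1$ or $k$. Moreover, parity is only one of exponentially many arithmetic patterns that can expose a record.

### 3.3 What we need for a DP guarantee

These examples suggest two requirements.

1. Shifting the sum of the other retained records by a retained gradient should not make unlikely outputs much more likely.
2. The rule for retaining records should not itself leak.

We meet both with the entropy of a random subset sum. A record that barely increases this entropy meets the first requirement, whatever the arithmetic structure of the data. We meet the second by penalizing entropy smoothly. The total entropy is bounded, and this will limit the number of records lost.

## 4 Theoretical Results

### 4.1 Basic assumption for gradients

**Assumption 1 (Finite precision).** Each $g_i$ lies in $\mathbb Z^d$ and satisfies $\|g_i\|_2\le M$, where $M\ge1$ is an integer.

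We measure entropy in nats and put
$$m=d\ln(2nM+1).$$

**Remark 1: Role of Assumption 1.** The assumption describes clipping followed by fixed-point encoding. It gives $H(Y)\le m$. If the gradients span a subspace of dimension $r$, then $H(Y)\le r\ln(2nM+1)$, because that subspace projects injectively onto some $r$ coordinates. Our mechanism uses the assumption only to bound $H(Y)$. Its privacy does not depend on it.

### 4.2 Necessary number of records

**Theorem 1 (Lower bound).** Let $0<\epsilon\le1$, and suppose that $R=\lfloor \ln(1/\delta)/(2\epsilon)\rfloor\ge1$. Put $J=1+\lfloor\log_{R+1}M\rfloor$. There is a dataset satisfying Assumption 1, with $\min\{n,dJR\}$ marked records, such that every $(\epsilon,\delta)$-DP selection mechanism selects each marked record with probability at most $\sqrt\delta/\epsilon$.

Consequently, if $q\ge2\sqrt\delta/\epsilon$ and the mechanism drops at most $K$ records on this dataset, then
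$$K\ge \frac q2\min\{n,dJR\}.$$

*Proof.* Consider the $dJ$ vectors $(R+1)^je_c$, where $0\le j<J$ and $e_1,\dots,e_d$ is the standard basis. Each has norm at most $M$. Assign these vectors to the marked records, using each at most $R$ times. Give all other records gradient zero.

No carries occur when a subset sum is written in base $R+1$. Hence digit $j$ of coordinate $c$ counts the selected copies of $(R+1)^je_c$. If these copies are replaced by zero, that digit is always zero. By (1), on the original dataset it is nonzero with probability at most $\delta e^{R\epsilon}/\epsilon\le\sqrt\delta/\epsilon$.

Each marked record lies in $S$ with probability $q$. It therefore lies in $S\setminus S^*$ with probability at least $q-\sqrt\delta/\epsilon\ge q/2$. ∎

Since $J\ge\max\{1,\log_{R+1}M\}$, we have $dJ\ge m/\ln(3n(R+1))$. For $q=\Theta(\epsilon)$, Theorem 1 thus gives
$$K=\Omega\!\left(\min\left\{qn,\ \frac{m\log(1/\delta)}{\log(3n(R+1))}\right\}\right). \tag{3}$$

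The proof also applies to a whole training run. Take linear losses with these gradients, and consider the event that a given digit is nonzero in some round. If $n\le dJR$, then all aggregates are zero except with probability $n\sqrt\delta/\epsilon$. For small $\delta$, the model never moves.

### 4.3 Necessary running time

**Assumption 2 (LWE with polynomial modulus [10, 11]).** Let the number of samples $n$ and the power of two $Q$ be polynomially bounded in $\nu$. There is a distribution $\chi$ on the integers in $[-\nu,\nu]$ with the following property. Draw $\sigma,a_1,\dots,a_n$ uniformly from $\mathbb Z_Q^\nu$ and $e_1,\dots,e_n$ from $\chi$, all independently. Then polynomial-size circuits have negligible advantage in distinguishing
$$(a_i,c_i)_{i\le n},\qquad c_i=\langle a_i,\sigma\rangle+e_i \bmod Q,$$
from independent uniform pairs.

The next theorem covers selection mechanisms, whose weights are $0$ or $1$, and also more general weightings.

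**Theorem 2 (No efficient mechanism).** Suppose that Assumption 2 holds. Let $n$ and $W$ be positive integers that are polynomially bounded in $d$. Let a randomized polynomial-time algorithm map $g\in(\{0,1\}^d)^n$ to integer weights $w\in[-W,W]^n$. Suppose that $\sum_iw_ig_i$ is $(\epsilon,\delta)$-DP for some finite $\epsilon$. Then, on a uniformly random dataset,
$$\mathbb E\,|\{i:w_i\ne0\}|\le n\delta+d^{-\omega(1)} .$$

*Proof.* Let $Q=2^k$ be the least power of two greater than $8nW^2d$, and let $\nu=\lfloor d/k\rfloor-1$. Since $k=O(\log d)$, both $n$ and $Q$ are polynomially bounded in $\nu$.

Split the first $(\nu+1)k$ coordinates of $y\in\mathbb Z^d$ into groups of $k$. Read each group as the coefficients of $1,2,\dots,2^{k-1}$. This defines an additive map
$$y\mapsto(a(y),c(y))\in\mathbb Z_Q^\nu\times\mathbb Z_Q .$$
We encode a pair $(a,c)$ as a vector in $\{0,1\}^d$ by writing its binary digits and padding with uniform bits. A uniform pair gives a uniform vector. Define
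$$\varphi_\sigma(y)=c(y)-\langle a(y),\sigma\rangle \bmod Q,$$
represented in $(-Q/2,Q/2]$.

Let $g$ encode $n$ LWE samples with secret $\sigma$. Put $\lambda=2nWd+1$. For $u\in[n]$, let $g^u$ be the neighbor of $g$ obtained by adding $\lambda$ to $c_u$ before encoding. For all admissible weights we have $|\sum_iw_ie_i|\le nWd$. Hence the event
$$E=\{y:|\varphi_\sigma(y)|>nWd\}$$
is impossible on input $g$.

On input $g^u$, the output $y$ satisfies $\varphi_\sigma(y)\equiv w_u\lambda+\sum_iw_ie_i$. This integer has absolute value at most $4nW^2d<Q/2$. Its absolute value exceeds $nWd$ whenever $w_u\neq0$. Therefore DP gives
$$\Pr[w_u\ne0\text{ on input }g^u]\le\delta$$
for every $u$ and every realization of the samples and padding.

Now consider the following distinguisher. Given $n$ pairs, it picks $u$ uniformly, adds $\lambda$ to $c_u$, encodes the pairs and runs the algorithm. It accepts if $w_u\ne0$. On LWE samples it accepts with probability at most $\delta$. On uniform pairs, the encoded dataset is uniform and independent of $u$, so it accepts with probability $\mathbb E|\{i:w_i\ne0\}|/n$. By Assumption 2, the two probabilities differ negligibly. ∎

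When $\delta=o(1/n)$, an efficient private mechanism thus returns the empty sum with probability $1-o(1)$ on random data. It cannot tell such data from data in which one record is exposed.

### 4.4 Entropy increments certify hiding

We now prepare the positive result. The gradients may lie in any abelian group.

Let $\xi_1,\dots,\xi_n$ be independent fair bits. For $A\subseteq[n]$ and $u\notin A$, define
$$Y_A=\sum_{i\in A}\xi_ig_i,\qquad h(A)=H(Y_A),\qquad I_u(A)=h(A\cup\{u\})-h(A).$$
The next lemma is classical [12, 13].

**Lemma 2 (Diminishing increments).** The increment $I_u(A)$ is nonnegative and nonincreasing in $A$.

*Proof.* Translation preserves entropy, so $I_u(A)$ is the mutual information between $\xi_u$ and $Y_A+\xi_ug_u$. Enlarging $A$ adds an independent term to the second variable. The claim follows from the data processing inequality. ∎

Let $p_A$ be the probability mass function of $Y_A$. We say that $A$ is *stuck* if
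$$p_A(Y_A+g_u)<\tfrac12\,p_A(Y_A).$$
This event depends only on the bits $(\xi_i)_{i\in A}$.

**Lemma 3.** $\Pr[A\text{ is stuck}]\le24\,I_u(A)$.

*Proof.* Write $p=p_A$ and $p'(x)=p(x-g_u)$. The law of $Y_{A\cup\{u\}}$ is $(p+p')/2$, and $p$ and $p'$ have equal entropy. Hence
$$I_u(A)=\frac12\sum_x\left[p(x)\ln\frac{2p(x)}{p(x)+p'(x)}+p'(x)\ln\frac{2p'(x)}{p(x)+p'(x)}\right].$$
Each bracket is nonnegative by convexity of $t\ln t$. When $p'(x)>0$, it equals $p'(x)f(p(x)/p'(x))$, where
$$f(r)=r\ln\frac{2r}{1+r}+\ln\frac2{1+r}.$$
We have $f'(r)=\ln\frac{2r}{1+r}<0$ on $(0,1)$, and $f(1/2)=\frac12\ln\frac{32}{27}>\frac1{12}$. Thus
$$I_u(A)\ge\frac1{24}\sum_{x:\,p(x)<p'(x)/2}p'(x).$$
Substituting $x=y+g_u$ shows that the sum is the probability that $A$ is stuck. ∎

To make the failure probability exponentially small, we give the shift many chances to be absorbed. Fix an integer $s\ge1$. Assign each element of $A$ independently and uniformly to one of $2s$ blocks $A_1,\dots,A_{2s}$. Put
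$$\bar I_u(A)=\mathbb E\,I_u(A_1),$$
where the expectation is over this assignment.

**Lemma 4 (Hiding).** For all $A$, all $u\notin A$ and all events $E$,
$$\Pr[Y_A+g_u\in E]\le4\Pr[Y_A\in E]+\big(96\,\bar I_u(A)\big)^s .$$

*Proof.* Condition on the blocks. This does not change the law of $Y_A$, and the variables $Y_{A_1},\dots,Y_{A_{2s}}$ are now independent. For each $j$,
$$
\begin{aligned}
\Pr[Y_A+g_u\in E,\ A_j\text{ not stuck}]
&\le\sum_y2\,p_{A_j}(y+g_u)\Pr[Y_{A\setminus A_j}+y+g_u\in E]\\
&=2\Pr[Y_A\in E].
\end{aligned}
$$
If fewer than $s$ blocks are stuck, then at least $s$ are not. Summing over the $2s$ blocks and dividing by $s$ gives
$$\Pr[Y_A+g_u\in E,\ \text{fewer than }s\text{ blocks stuck}]\le4\Pr[Y_A\in E].$$

It remains to bound the probability that at least $s$ blocks are stuck. Given the blocks, they are stuck independently. By Lemma 3, symmetry and a union bound, this probability is at most
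$$\binom{2s}{s}\,24^s\ \mathbb E\prod_{j=1}^sI_u(A_j). \tag{4}$$

We use Harris's inequality [14]: an increasing function and a decreasing function of independent bits have nonpositive covariance. The elements of $A$ enter $A_1$ independently. Given $A_1$, the remaining elements are assigned independently to the other blocks, so enlarging $A_1$ shrinks those blocks under the natural coupling. By Lemma 2, $\mathbb E[\prod_{j=2}^sI_u(A_j)\mid A_1]$ is increasing in $A_1$, while $I_u(A_1)$ is decreasing. Therefore
$$\mathbb E\prod_{j=1}^sI_u(A_j)\le\bar I_u(A)\ \mathbb E\prod_{j=2}^sI_u(A_j).$$
Repeating the argument for $A_2,A_3,\dots$ bounds the expectation in (4) by $\bar I_u(A)^s$. Finally, $\binom{2s}s\le4^s$. ∎

## 5 Entropy-Penalized Sampling (EPS) Algorithm

### 5.1 Algorithm design

The inputs are the gradients, a rate $0<q\le1/4$ and a parameter $\delta\in(0,1)$. Put $s=\lceil\ln(1/\delta)\rceil$ and $z=2q/(1-2q)$.

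**Define the penalty.** For $A\subseteq[n]$, let
$$\Phi(A)=192\,s^2\ \mathbb E\,h(A_1),$$
where $A_1$ contains each element of $A$ independently with probability $1/(2s)$.

**Draw the candidates.** Draw a set $A\subseteq[n]$ from the distribution
$$\pi(A)\ \propto\ z^{|A|}e^{-\Phi(A)} .$$

**Keep a random half.** Let $S^*=\{i\in A:\xi_i=1\}$, with fresh fair bits $\xi_i$. Release $Y^*=\sum_{i\in S^*}g_i$.

Without the penalty, $S^*$ would be an ordinary minibatch at rate $q$. The penalty $\Phi(A)$ is nonnegative, vanishes at $A=\emptyset$, and depends only on the gradients in $A$. For $u\notin A$, its increment is
$$\Delta_u(A):=\Phi(A\cup\{u\})-\Phi(A)=96\,s\,\bar I_u(A). \tag{5}$$
By Lemma 2, $\Delta_u(A)$ is nonnegative and nonincreasing in $A$.

**Theorem 3 (Guarantees of EPS).** Let the gradients lie in any abelian group.

1. EPS is $(14q,\delta)$-DP.
2. On every dataset, EPS drops at most $K=96s^2H(Y)$ records, where $Y$ is the sum of an ordinary minibatch $S$ at rate $q$.
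3. For every family $\mathcal F$ of subsets of $[n]$, we have $\Pr[S^*\in\mathcal F]\le e^{2K}\Pr[S\in\mathcal F]$.

*Proof of part 1.* Fix $A$ and $u\notin A$, and put $x=96\bar I_u(A)$. By (5),
$$e^{-\Delta_u(A)}x^s=(xe^{-x})^s\le e^{-s}\le\delta .$$
The law of $Y_{A\cup\{u\}}$ is the average of the laws of $Y_A$ and $Y_A+g_u$. Lemma 4 and $\Delta_u(A)\ge0$ therefore give
$$e^{-\Delta_u(A)}\Pr[Y_{A\cup\{u\}}\in E]\le\frac52\Pr[Y_A\in E]+\frac\delta2 . \tag{6}$$

Define the unnormalized output law and its total mass by
$$F(E)=\sum_{A\subseteq[n]}z^{|A|}e^{-\Phi(A)}\Pr[Y_A\in E],\qquad Z=\sum_{A\subseteq[n]}z^{|A|}e^{-\Phi(A)} .$$
Let $F_-$ and $Z_-$ be the same sums restricted to sets that omit $u$. They do not depend on $g_u$. Pairing each such set $A$ with $A\cup\{u\}$ gives
$$F(E)=F_-(E)+z\sum_{A\not\ni u}z^{|A|}e^{-\Phi(A)}\,e^{-\Delta_u(A)}\Pr[Y_{A\cup\{u\}}\in E].$$
By (6) and $\Delta_u\ge0$,
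$$F_-(E)\le F(E)\le\Big(1+\frac{5z}2\Big)F_-(E)+\frac{z\delta}2Z_-,\qquad Z_-\le Z\le(1+z)Z_- .$$

Let $F'$ and $Z'$ belong to a dataset that differs only in record $u$. They satisfy the same inequalities, with the same $F_-$ and $Z_-$. Hence
$$\frac{F(E)}Z\le\Big(1+\frac{5z}2\Big)\frac{F_-(E)}{Z_-}+\frac{z\delta}2\le\Big(1+\frac{5z}2\Big)(1+z)\frac{F'(E)}{Z'}+\frac{z\delta}2 .$$
Since $z\le4q\le1$, the factor is at most $e^{14q}$ and the additive term is at most $\delta$. ∎

*Proof of parts 2 and 3.* Let $A_0$ contain each index independently with probability $2q$, and put $S=\{i\in A_0:\xi_i=1\}$. Then $S$ is an ordinary minibatch at rate $q$, and
$$\pi(A)=\frac{\Pr[A_0=A]\,e^{-\Phi(A)}}{\mathbb E\,e^{-\Phi(A_0)}} . \tag{7}$$

*Step 1: the normalizing constant.* The function $h$ is nondecreasing, and $\mathbb E\,h(A_0)=H(Y\mid A_0)\le H(Y)$. Thus $\mathbb E\,\Phi(A_0)\le192s^2H(Y)=2K$. Jensen's inequality gives
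$$\mathbb E\,e^{-\Phi(A_0)}\ge e^{-2K}. \tag{8}$$
Hence $\pi(A)\le e^{2K}\Pr[A_0=A]$ for every $A$. Keeping a random half preserves this inequality, which proves part 3.

*Step 2: the coupling.* Under $\pi$, the odds that $u$ is a candidate, given the set $A$ of all other candidates, are $ze^{-\Delta_u(A)}\le z$. The corresponding probability is at most $2q$. By averaging, the same bound holds given only the decisions for $1,\dots,u-1$.

Generate $A\sim\pi$ and $A_0$ one index at a time, using a common uniform random number for each index. This gives $A\subseteq A_0$. Using the same bits $\xi_i$ then gives $S^*\subseteq S$ and
$$\mathbb E|S\setminus S^*|=\tfrac12\big(2qn-\mathbb E_\pi|A|\big).$$

*Step 3: an identity for the loss.* Define
$$U(A)=\sum_{u\notin A}\big(1-e^{-\Delta_u(A)}\big).$$
This is a soft count of the records that $A$ fails to hide. It is nonincreasing in $A$. Sum the identity $\pi(A\cup\{u\})=ze^{-\Delta_u(A)}\pi(A)$ over all $A$ and $u\notin A$. The result is
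$$\mathbb E_\pi|A|=z\,\mathbb E_\pi\big[n-|A|-U(A)\big].$$
Equivalently, $\mathbb E_\pi|A|=2q(n-\mathbb E_\pi U)$. Therefore
$$\mathbb E|S\setminus S^*|=q\,\mathbb E_\pi U . \tag{9}$$

*Step 4: bounding $U$.* Give each index an independent exponential arrival time of rate one. Let $V_t$ be the set of indices that have arrived by time $t$. Put
$$\Psi_t(A)=e^{-\Phi(A)+tU(A)} .$$
Each absent index arrives at rate one, so
$$\frac{d}{dt}\mathbb E\,\Psi_t(V_t)=\mathbb E\left[\Psi_t(V_t)\left(U(V_t)+\sum_{u\notin V_t}\left(\frac{\Psi_t(V_t\cup\{u\})}{\Psi_t(V_t)}-1\right)\right)\right].$$
Since $U$ is nonincreasing, each ratio is at most $e^{-\Delta_u(V_t)}$. The inner sum is then at most $-U(V_t)$, so the derivative is nonpositive. It follows that $\mathbb E\,\Psi_t(V_t)\le\Psi_0(\emptyset)=1$.

Take $t=-\ln(1-2q)\ge2q$, so that $V_t$ has the law of $A_0$. By (7) and (8),
$$\mathbb E_\pi e^{tU}=\frac{\mathbb E\,\Psi_t(A_0)}{\mathbb E\,e^{-\Phi(A_0)}}\le e^{2K}.$$
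Jensen's inequality gives $\mathbb E_\pi U\le2K/t\le K/q$. Substituting into (9) proves part 2. ∎

Under Assumption 1, EPS drops $O(m\log^2(1/\delta))$ records, which matches (3) up to logarithmic factors. With $q=\epsilon/14$, it keeps almost the whole minibatch once $n\gg m\log^2(1/\delta)/\epsilon$.

### 5.2 Consequences of EPS

Each round costs $O(q)$ in privacy, so the guarantee composes well over a training run.

**Corollary 1 (Training without noise).** Let $\Theta$ be closed and convex with diameter $\rho$. Let each $\ell_i$ be convex, with subgradients of norm at most $C$. Suppose that $\epsilon\le1$, $\delta\le1/2$ and $\epsilon n\ge d$. Then projected FedSGD with EPS, with the parameters below, is $(\epsilon,\delta)$-DP over the whole run. Its average iterate $\bar\theta$ satisfies
$$\mathbb E\,L(\bar\theta)-\min_\Theta L=O\!\left(\rho C\sqrt{\frac d{\epsilon n}}\ \log^{7/2}\frac n\delta\right).$$

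*Proof.* Set
$$M=n,\qquad T=\lceil\epsilon n/d\rceil,\qquad q=\frac{\epsilon}{42\sqrt{T\ln(2/\delta)}} .$$
Encode each subgradient by multiplying it by $M/C$ and rounding its coordinates toward zero. Run $T$ rounds of EPS with parameter $\delta/(2T)$. Lemma 1 with $\delta'=\delta/2$ bounds the total privacy parameter by $\sqrt2\,\epsilon/3+2\epsilon^2/9\le\epsilon$.

The server steps along $-\hat g$, where $\hat g=CY^*/(Mqn)$, with step size $\eta=\rho/(C\sqrt{2T})$. Put $K=96\lceil\ln(2T/\delta)\rceil^2m$. By (2), given the current model, $\hat g$ estimates a subgradient of $L$ with bias at most $C(K/(qn)+\sqrt d/M)$. If $qn\ge1$, then also
$$\mathbb E\|\hat g\|_2^2\le \frac{C^2\,\mathbb E|S|^2}{(qn)^2}\le2C^2 .$$
For a minimizer $\theta^\star$, projection gives
$$\|\theta_{t+1}-\theta^\star\|_2^2\le\|\theta_t-\theta^\star\|_2^2-2\eta\langle\hat g,\theta_t-\theta^\star\rangle+\eta^2\|\hat g\|_2^2 .$$
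Taking expectations, summing over the rounds and using convexity gives
$$\mathbb E\,L(\bar\theta)-L(\theta^\star)\le\rho C\left(\sqrt{\frac2T}+\frac K{qn}+\frac{\sqrt d}M\right).$$
If $qn<1$, this bound holds trivially because it exceeds $\rho C$. Substituting the parameters proves the claim. ∎

Together with Section 4.2, this places the threshold for private convex training with exact minibatch sums at $n=\tilde\Theta(d/\epsilon)$, for sufficiently small inverse-polynomial $\delta$.

**Corollary 2 (A private point in the convex hull).** Let $\epsilon\le1$, and let the records lie in $\{0,\dots,X\}^d$. Suppose that
$$n\ge\frac{14}\epsilon\Big(192\lceil\ln(1/\delta)\rceil^2(d+1)\ln(nX+1)+\ln\frac1\beta\Big).$$
There is an $(\epsilon,\delta)$-DP mechanism that, with probability at least $1-\beta$, outputs the exact average of a nonempty subset of the records.

*Proof.* Append a coordinate equal to $1$ to each record, and run EPS with $q=\epsilon/14$. The output contains both the sum and the size of $S^*$. Here $H(Y)\le(d+1)\ln(nX+1)$. By part 3 of Theorem 3, $\Pr[S^*=\emptyset]\le e^{2K-qn}\le\beta$. ∎

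### 5.3 Discussion about EPS

**Gradients in a small subspace.** If the encoded gradients have rank $r$, Remark 1 shows that EPS drops only $\tilde O(r)$ records. The subspace need not be known or verified. If the rank is larger than expected, more records may be dropped, but privacy is unaffected.

**Gradient evaluations.** EPS need not see all $n$ gradients. One can draw $4B$ records uniformly without replacement and run EPS on them with $q=1/4$. Amplification by subsampling [15] then gives $(O(B/n),\delta)$-DP, and the expected size of $S^*$ is at least $B-96s^2m$.

**Selection without coordination.** Each user can run EPS on its own $D$ records and send the result through ordinary SA. The aggregate is private by post-processing, and each user drops $\tilde O(d)$ records. Conversely, suppose that users select on their own. When all other users have zero gradients, the aggregate equals one user's sum, so Theorem 1 applies with $n=D$. The threshold $\tilde\Theta(d/\epsilon)$ therefore applies to each local dataset under separate selection, and to their union under joint selection.

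### 5.4 Comparison of DP mechanisms

| Mechanism | Released value | Privacy holds for | Main cost |
|---|---|---|---|
| Ordinary minibatch | Exact subset sum | Only $\delta\ge q$ in general | No useful worst-case guarantee |
| DP-SGD [6] | Sum plus noise | All datasets | Noise in every coordinate |
| Gaussian sampling [1] | Gaussian combination | Datasets with a covariance lower bound | The bound must be verified |
| Sample and threshold [8, 9] | Exact subset sum | All datasets | Drops $O(\log(1/\delta))$ records per distinct value |
| EPS | Exact subset sum | All datasets | Drops $O(H(Y)\log^2(1/\delta))$ records in total; inefficient |

*Table 1: One round of FedSGD under different mechanisms. Sample and threshold drops every record when the gradients are distinct.*

## 6 Discussion and Future Work

**Efficiency.** A direct implementation of EPS takes exponential time, and its constants are large. It establishes what is possible and is not a practical protocol. Theorem 2 says what an efficient mechanism must give up: it cannot release an exact combination of the gradients with small integer weights that it computes itself. The theorem does not address mechanisms that round the aggregate.

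**Remaining gaps.** The upper and lower bounds on dropped records differ by a factor $O(\log(1/\delta)\log(3n(R+1)))$. Corollary 1 locates the threshold for training, but we do not claim that its rate above the threshold is optimal.

**Full participation.** EPS retains almost all of a minibatch. We leave open whether deleting only $m\cdot\mathrm{poly}(1/\epsilon,\log(n/\delta))$ records from the entire dataset can make its exact sum private.

## 7 Related Work

The closest work is [1], whose question we take up. Theorem 1 is a quantitative, finite-precision counterpart of its span condition. Elkordy et al. [3] bound the mutual information leaked through SA, and Ngo et al. [4] give membership attacks against it. Noiseless privacy [16] assumes that the data are random, while per-instance accounting [17] gives guarantees that depend on the dataset. Blocki et al. [18] obtain DP from Gaussian projections when the singular values are large.

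Privacy from sampling and suppression goes back to Chaudhuri and Mishra [7], Li, Qardaji and Su [8], and Bharadwaj and Cormode [9]. These works hide a record among identical records. EPS hides it among different subsets with the same sum, which replaces the number of distinct values by the entropy of the aggregate. Miranda-Pascual et al. [19] study how sampling and suppression affect mechanisms that are already private. Deletion also underlies general privacy transformations, such as those of Ghazi et al. [20] and Steinke and Steinke [21]. These do not guarantee that a vector output is an exact subset sum.

For a private point in the convex hull, Beimel et al. [22] use on the order of $d^{2.5}$ records, with a factor exponential in the iterated logarithm of the domain size. They also prove that $\Omega(d)$ records are necessary. Kaplan, Sharir and Stemmer [23] give a faster algorithm that uses on the order of $d^4\log X$ records. Corollary 2 is nearly linear in $d$, with logarithmic dependence on $X$. Kaplan et al. [24] give efficient private algorithms for the related problem of staying inside the linear span of the data.

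Several of our tools are standard. The link between entropy increments and approximate invariance comes from the theory of random walks on groups [12]. The product bound in Lemma 4 is an instance of negative association for balls and bins [25]. The distribution $\pi$ has the form of an exponential mechanism [26], although here the sampled set stays secret and only a sum is released. Theorem 2 uses the additive structure of Regev's encryption scheme [10], and follows Dwork et al. [27] in deriving hardness of private release from cryptography.

## 8 Conclusions

The randomness of minibatch selection is enough for worst-case DP. After omitting a number of records nearly linear in the entropy of the aggregate, one can release the exact sum of the rest on any dataset. This loss is optimal in the worst case up to logarithmic factors. Under LWE, the records to omit cannot be chosen in polynomial time.
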